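# Averages of resolvents of a finite family of accretive mappings and the Daugavet property

Claude

*Autonomous unpublished manuscript*

## Abstract

Viscosity iterations for common zeros of accretive mappings are driven by an average $S=\sum_{i=1}^l a_iJ_r^{A_i}$ of resolvents. We ask which nonexpansive self-mappings of a real Banach space $E$, $\dim E\geqslant2$, are pointwise limits of such averages, the $A_i$ being m-accretive. We determine the closure of the set of possible values of $Sx-Sy$, and prove that every nonexpansive mapping can be approximated at any two points if and only if $E$ has the Daugavet property. In $C[0,1]$, $L^1[0,1]$ and their vector-valued versions, every nonexpansive mapping is a pointwise limit of averages. In these spaces, $l\geqslant2$ resolvents suffice to approximate all mappings $\theta I+(1-\theta)T$, with $T$ nonexpansive and $\theta\in[0,1]$ fixed, exactly when $\theta\geqslant1/l$. We also give a space with the Daugavet property in which approximation fails at three points. Finally, in $\ell^p$ with $1<p<\infty$ and $p\neq2$, each additional resolvent produces new limits.

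**Keywords:** Accretive mapping, average of resolvents, firmly nonexpansive mapping, viscosity iteration, Daugavet property.

**2020 MSC:** 47H06, 47H09, 46B04, 47J25.

## 1. Introduction

Throughout, $E$ is a real Banach space of dimension at least two, with dual $E^*$ and closed unit ball $B_E$. We write $\mathcal N$ for the set of nonexpansive mappings $T:E\to E$. An operator $A\subset E\times E$ is accretive if
$$\|x-x'\|\leqslant\|x-x'+s(y-y')\|,\qquad (x,y),(x',y')\in A,\quad s>0.$$
It is m-accretive if, in addition, $I+rA$ is onto for every $r>0$. Its resolvents $J_r^A=(I+rA)^{-1}$ then belong to $\mathcal N$, and their fixed points are the zeros of $A$.

Let $\mathcal S_l$ be the set of all mappings
$$S=a_1J_r^{A_1}+\cdots+a_lJ_r^{A_l},\qquad a_i>0,\quad \sum_{i=1}^l a_i=1,\quad A_i\text{ m-accretive}.$$
This set does not depend on $r$, and $\mathcal S_l\subset\mathcal S_{l+1}$. Put $\mathcal S=\bigcup_l\mathcal S_l$. A bar over a set of mappings denotes pointwise closure. Thus $T\in\overline{\mathcal S}$ means that $T$ can be approximated by members of $\mathcal S$ on every finite set, or equivalently, uniformly on every compact set.

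Zegeye and Shahzad [15] used averages of resolvents to approximate a common zero of finitely many m-accretive operators. Wang, Li and Pan [14] combined such averages with Moudafi's viscosity method [13] in the scheme
$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\sum_{i=1}^l a_iJ_{r_n}^{A_i}x_n, \tag{1.1}$$
where $f$ is a contraction. They worked in a strictly convex reflexive space with a weakly continuous duality mapping. In [14, Corollary 3.3] they replaced the resolvents by arbitrary nonexpansive mappings, which amounts to the scheme
$$z_{n+1}=\alpha_nf(z_n)+(1-\alpha_n)Tz_n,\qquad T\text{ nonexpansive}. \tag{1.2}$$

This replacement suggests a question. *How much more general is (1.2) than (1.1)? That is, which nonexpansive mappings are limits of averages of resolvents, and does the number $l$ matter?*

In Hilbert space, Minty's theorem [12] gives
$$\overline{\mathcal S}=\mathcal S_1=\{\tfrac12(I+T):T\in\mathcal N\}.$$
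So an average of resolvents is the resolvent of a single operator, which was studied by Bartz, Bauschke, Moffat and Wang [3]. In uniformly convex spaces, the results of Bruck and Reich [5] show that the members of $\mathcal S$ are strongly nonexpansive. Badea and Lyubich [2] treated the related linear class of averaged products of norm-one projections in uniformly convex or uniformly smooth spaces. We know of no earlier description of $\overline{\mathcal S}$ outside Hilbert space.

The answer involves a notion from the isometric theory of Banach spaces. The space $E$ has the *Daugavet property* [9] if
$$\|I+L\|=1+\|L\|$$
for every bounded linear operator $L$ of rank one. We prove the following.

- In every $E$, the closure of $\{Sx-Sy:S\in\mathcal S\}$ is described by numerical ranges of rank-one operators (Theorem 3.1).
- Every $T\in\mathcal N$ can be approximated from $\mathcal S$ at any two points exactly when $E$ has the Daugavet property (Theorem 3.2).
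- We have $\overline{\mathcal S}=\mathcal N$ in spaces of continuous functions on compact spaces without isolated points, and in $L^1$-spaces over atomless $\sigma$-finite measures. There, for $l\geqslant2$ and $\theta\in[0,1]$, the set $\overline{\mathcal S_l}$ contains $\theta I+(1-\theta)\mathcal N$ exactly when $\theta\geqslant1/l$ (Theorem 3.3).
- The Daugavet property alone does not give approximation at three points (Theorem 3.4).
- In $\ell^p$, $1<p<\infty$, $p\neq2$, the sets $\overline{\mathcal S_l}$ increase strictly with $l$ (Theorem 3.5). These spaces are the basic non-Hilbert examples for [14].

## 2. Preliminaries

A mapping $P:E\to E$ is *firmly nonexpansive* [4] if
$$\|Px-Py\|\leqslant\|(1-s)(Px-Py)+s(x-y)\|,\qquad x,y\in E,\quad 0\leqslant s\leqslant1. \tag{2.1}$$
By convexity in $s$, the inequality then holds for all $s\geqslant0$. Put
$$\Gamma=\{(u,\psi)\in E\times E^*:\|u\|=\|\psi\|=\psi(u)=1\},$$
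and, for $e\in E$ and $\xi\in E^*$,
$$w(e,\xi)=\sup\{\xi(u)\psi(e):(u,\psi)\in\Gamma\}.$$
This is the supremum of the numerical range of the operator $z\mapsto\xi(z)e$. Since $\ker\xi\neq\{0\}$, we have $0\leqslant w(e,\xi)\leqslant\|e\|\|\xi\|$.

**Lemma 2.1** ([10]). *Let $v,z\in E$. Then $\|v\|\leqslant\|v+sz\|$ for all $s>0$ if and only if some $\psi\in B_{E^*}$ satisfies $\psi(v)=\|v\|$ and $\psi(z)\geqslant0$.*

**Lemma 2.2** ([4, 5]). *A mapping $P:E\to E$ belongs to $\mathcal S_1$ if and only if it is firmly nonexpansive. In that case $P=J_r^A$ with $A=(P^{-1}-I)/r$.*

Consequently, for $P\in\mathcal S_1$ and $x,y\in E$ there is $\psi\in B_{E^*}$ such that
$$\psi(Px-Py)=\|Px-Py\|\leqslant\psi(x-y). \tag{2.2}$$

**Lemma 2.3** ([8]). *A bounded linear operator $L$ on $E$ satisfies $\|I+L\|=1+\|L\|$ if and only if $\sup_{(u,\psi)\in\Gamma}\psi(Lu)=\|L\|$. Hence $E$ has the Daugavet property if and only if $w(e,\xi)=\|e\|\|\xi\|$ for all $e$ and $\xi$.*

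**Lemma 2.4** ([9, Lemma 2.8]). *Let $E$ have the Daugavet property. Let $F\subset E$ be a finite-dimensional subspace, $\xi\in E^*$ a functional of norm one, and $\varepsilon>0$. There is $u\in B_E$ with $\xi(u)>1-\varepsilon$ and*
$$\|z+tu\|\geqslant(1-\varepsilon)(\|z\|+|t|),\qquad z\in F,\quad t\in\mathbb R. \tag{2.3}$$

**Lemma 2.5** (Kolmogorov's inequality for periodic singular integrals [6]). *On $\mathbb T^2=\mathbb R^2/\mathbb Z^2$, let $R_{ij}$ be the Fourier multiplier with symbol $k_ik_j/|k|^2$ for $k\neq0$, and $0$ for $k=0$. There is a constant $C$ such that every trigonometric polynomial $g$ satisfies*
$$\int_{\mathbb T^2}|R_{ij}g|^{1/2}\leqslant C\|g\|_1^{1/2}.$$

**Lemma 2.6.**

(i) *If $(u,\psi)\in\Gamma$ and $0\leqslant c\leqslant1$, then $z\mapsto c\psi(z)u$ belongs to $\mathcal S_1$.*

(ii) *Each $\mathcal S_l$ is stable under adding constant vectors. If $T\in\overline{\mathcal S}$ and $Tp=p$, then the averages approximating $T$ can be chosen so that $p$ is a common zero of the $A_i$.*

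(iii) *If $\overline{\mathcal S_l}=\overline{\mathcal S_{l+1}}$, then $\overline{\mathcal S_l}=\overline{\mathcal S}$.*

*Proof.* (i) Call this linear mapping $P$. Applying $\psi$ gives
$$\|(1-s)Pz+sz\|\geqslant((1-s)c+s)|\psi(z)|\geqslant\|Pz\|,$$
so Lemma 2.2 applies.

(ii) Condition (2.1) is unchanged when a constant is added to $P$. Given $S=\sum a_iP_i$ with $P_i\in\mathcal S_1$, replace $P_i$ by $P_i+p-P_ip$. The new resolvents fix $p$, and their average differs from $S$ by $p-Sp$. This is small if $S$ approximates $T$ at $p$.

(iii) Suppose that $\mathcal S_k\subset\overline{\mathcal S_l}$. Each member of $\mathcal S_{k+1}$ is a convex combination of a resolvent and a member of $\mathcal S_k$. It therefore lies in $\overline{\mathcal S_{l+1}}=\overline{\mathcal S_l}$. The claim follows by induction. □

**Lemma 2.7.** *Let $S\in\mathcal S_l$ and $\lambda>0$, and suppose that $c=\lambda-1+2/l>0$. Then*
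$$\|Sx-Sy+\lambda(x-y)\|\geqslant\frac{c\lambda}{1+c}\|x-y\|,\qquad x,y\in E.$$
*In particular, $-\lambda I\notin\overline{\mathcal S_l}$.*

*Proof.* Write $S=\sum a_iP_i$ with $P_i\in\mathcal S_1$, and put
$$e=x-y,\quad t_i=\|P_ix-P_iy\|,\quad m=\sum_i a_it_i,\quad \omega=\|Sx-Sy+\lambda e\|.$$
Let $\psi_i$ be given by (2.2) for $P_i$. Then
$$\omega\geqslant\psi_i(Sx-Sy+\lambda e)\geqslant a_it_i-\sum_{j\neq i}a_jt_j+\lambda t_i=(\lambda+2a_i)t_i-m.$$
Since $a\mapsto a/(\lambda+2a)$ is concave on $[0,1]$,
$$m\leqslant(m+\omega)\sum_{i=1}^l\frac{a_i}{\lambda+2a_i}\leqslant\frac{m+\omega}{\lambda+2/l}=\frac{m+\omega}{1+c}.$$
Thus $cm\leqslant\omega$, and $\lambda\|e\|\leqslant m+\omega\leqslant(1+c)\omega/c$. □

## 3. Main results

**Theorem 3.1.** *For all $x,y\in E$, the norm closure of $\{Sx-Sy:S\in\mathcal S\}$ is*
$$\{v\in E:\ \xi(v)\leqslant w(x-y,\xi)\text{ for all }\xi\in E^*\}.$$

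*Proof.* Put $e=x-y$. The set $\{Sx-Sy:S\in\mathcal S\}$ is the convex hull of $\{Px-Py:P\in\mathcal S_1\}$. By the Hahn–Banach theorem, it suffices to prove that
$$\sup_{P\in\mathcal S_1}\xi(Px-Py)=w(e,\xi),\qquad \xi\in E^*.$$
Let $v=Px-Py$. If $\xi(v)\leqslant0$, then $\xi(v)\leqslant w(e,\xi)$. Otherwise put $u=v/\|v\|$ and take $\psi$ from (2.2). Then $(u,\psi)\in\Gamma$ and
$$\xi(v)=\|v\|\xi(u)\leqslant\psi(e)\xi(u)\leqslant w(e,\xi).$$
Conversely, for $(u,\psi)\in\Gamma$, the resolvent $P=\psi(\cdot)u$ of Lemma 2.6(i) gives $\xi(Px-Py)=\xi(u)\psi(e)$. □

**Theorem 3.2.** *The following statements are equivalent.*

(i) *$E$ has the Daugavet property.*

(ii) *Every $T\in\mathcal N$ whose range lies in a line belongs to $\overline{\mathcal S}$.*

(iii) *For all $T\in\mathcal N$, $x,y\in E$ and $\varepsilon>0$, there is $S\in\mathcal S$ with $\|Sx-Tx\|<\varepsilon$ and $\|Sy-Ty\|<\varepsilon$.*

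*In particular, $\overline{\mathcal S}=\mathcal N$ implies the Daugavet property.*

*Proof.*

**Step 1. (i) implies (ii).** By Lemma 2.6(ii), we may assume that $Tz=g(z)v$, where $\|v\|=1$ and $g:E\to\mathbb R$ is 1-Lipschitz. Fix a finite set $M\subset E$ and $s\in(0,1)$. Let $U$ be the set of $u\in B_E$ satisfying (2.3) with $F=\operatorname{span}M$ and $\varepsilon=s^2$. Lemma 2.4 gives $\sup_U\xi=\|\xi\|$ for every $\xi\in E^*$. Hence the convex hull of $U$ is dense in $B_E$.

Fix $u\in U$ and put
$$y_x=sx+(1-s)^2g(x)u,\qquad x\in M.$$
For $x,x'\in M$, inequality (2.3) gives
$$\begin{aligned}
\|y_x-y_{x'}\|&\geqslant(1-s^2)\big(s\|x-x'\|+(1-s)^2|g(x)-g(x')|\big)\\
&\geqslant(1-s^2)(1-s+s^2)|g(x)-g(x')|\\
&\geqslant(1-s)|g(x)-g(x')|.
\end{aligned}$$
So $h(y_x)=(1-s)g(x)$ defines a 1-Lipschitz function on $\{y_x:x\in M\}$. By McShane's theorem [11], it extends to a 1-Lipschitz function $h:E\to\mathbb R$.

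The mapping $h(\cdot)u$ is nonexpansive, so $A_u=I-h(\cdot)u$ is m-accretive. With $r=(1-s)/s$ we have
$$y_x+rA_uy_x=\frac1s\,y_x-\frac{(1-s)^2}{s}g(x)u=x.$$
Thus $J_r^{A_u}x=y_x$ for $x\in M$.

Choose a convex combination $v'=\sum a_iu_i$ of points of $U$ with $\|v'-v\|<s$. Then
$$\sum_i a_iJ_r^{A_{u_i}}x=sx+(1-s)^2g(x)v',\qquad x\in M.$$
The right side tends to $Tx$ as $s\to0$.

**Step 2. (ii) implies (iii).** We may assume that $x\neq y$. Choose $\psi$ of norm one with $\psi(x-y)=\|x-y\|$. The mapping
$$z\mapsto Ty+\frac{\psi(z-y)}{\|x-y\|}(Tx-Ty)$$
is nonexpansive, has range in a line, and agrees with $T$ at $x$ and $y$.

**Step 3. (iii) implies (i).** Let $(e,\psi)\in\Gamma$ and $v\in B_E$. Apply (iii) to $T=\psi(\cdot)v$ at $e$ and $0$. Theorem 3.1 gives $\xi(v)\leqslant w(e,\xi)$ for every $\xi$. Taking the supremum over $v$, we obtain $w(e,\xi)=\|\xi\|$. Lemma 2.3 now gives (i). □

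In the classical spaces with the Daugavet property, the restriction on the range of $T$ can be removed.

**Theorem 3.3.** *Let $X\neq\{0\}$ be a real Banach space. Suppose that either*

(a) *$E=C(\Omega,X)$, where $\Omega$ is a nonempty compact Hausdorff space without isolated points, or*

(b) *$E=L^1(\mu,X)$, where $\mu$ is a nonzero atomless $\sigma$-finite measure.*

*Then $\overline{\mathcal S}=\mathcal N$. More precisely, for $l\geqslant2$ and $\theta\in[0,1]$,*
$$\theta I+(1-\theta)T\in\overline{\mathcal S_l}\ \text{ for all }T\in\mathcal N\quad\Longleftrightarrow\quad\theta\geqslant\frac1l. \tag{3.1}$$
*Moreover, $\overline{\mathcal S_l}\neq\overline{\mathcal S_{l+1}}$ for every $l\geqslant1$.*

*Proof.* Fix $T\in\mathcal N$, $l\geqslant2$, a finite set $M\subset E$ and $\varepsilon>0$. In Steps 1 and 2 we construct $P_1,\dots,P_l\in\mathcal S_1$ such that $S=\frac1l\sum_iP_i$ satisfies
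$$\Big\|Sx-\frac1l\,x-\Big(1-\frac1l\Big)Tx\Big\|\leqslant3\varepsilon,\qquad x\in M. \tag{3.2}$$

**Step 1. The construction in case (a).** Cover $\Omega$ by nonempty open sets $U_1,\dots,U_m$, on each of which every $x\in M$ has oscillation at most $\varepsilon$. Let $\{\eta_k\}$ be a partition of unity subordinate to this cover.

Each $U_k$ is infinite, so we can choose pairwise distinct points $t_{ik}\in U_k$ for $1\leqslant i\leqslant l$ and $1\leqslant k\leqslant m$. Choose continuous functions $b_{ik}:\Omega\to[0,1]$ with pairwise disjoint supports, such that $b_{ik}(t_{ik})=1$ and $b_{ik}$ vanishes outside $U_k$. Put
$$b=\sum_{i,k}b_{ik},\qquad h_{ik}=b_{ik}+\frac{(1-b)\eta_k}{l},\qquad h_i=\sum_kh_{ik}.$$
The functions $h_{ik}$ are nonnegative and sum to $1$. Also $h_{ik}(t_{ik})=1$, and $h_{ik}$ vanishes outside $U_k$. For $z\in E$ define
$$V_iz=\sum_k\eta_k\,z(t_{ik}),\qquad P_iz=\sum_kh_{ik}\,z(t_{ik})+(1-h_i)\,T(V_iz).$$

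Fix $i$ and $z,z'\in E$, and let $d=\max_k\|z(t_{ik})-z'(t_{ik})\|_X$. Then $\|V_iz-V_iz'\|\leqslant d$, and hence $\|P_iz-P_iz'\|\leqslant d$. On the other hand, $P_i$ does not change the value of a function at any of the points $t_{i1},\dots,t_{im}$. Evaluation at these points gives
$$\|(1-s)(P_iz-P_iz')+s(z-z')\|\geqslant d,\qquad0\leqslant s\leqslant1.$$
So $P_i\in\mathcal S_1$ by Lemma 2.2.

For $x\in M$ we have $\|V_ix-x\|\leqslant\varepsilon$, and therefore
$$\|P_ix-h_ix-(1-h_i)Tx\|\leqslant\varepsilon.$$
Since $\sum_ih_i=1$, averaging over $i$ proves (3.2).

**Step 2. The construction in case (b).** Write $[z]_B$ for the mean value of $z$ on a set $B$. Simple functions are dense in $E$. So there are disjoint sets $\Omega_1,\dots,\Omega_m$ of finite positive measure for which the norm-one operator
$$Qz=\sum_k\mathbf 1_{\Omega_k}[z]_{\Omega_k}$$
satisfies $\|Qz-z\|\leqslant\varepsilon$ for $z\in M\cup T(M)$. Split each $\Omega_k$ into sets $\Omega_{1k},\dots,\Omega_{lk}$ of equal measure, and put $B_i=\bigcup_k\Omega_{ik}$. Define
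$$V_iz=\sum_k\mathbf 1_{\Omega_k}[z]_{\Omega_k\setminus B_i},\qquad W_iz=(l-1)\mathbf 1_{B_i}QT(V_iz),\qquad P_iz=\mathbf 1_{B_i}z+W_iz.$$
For every $z\in E$,
$$\|V_iz\|\leqslant\frac l{l-1}\|\mathbf 1_{B_i^c}z\|,\qquad\|\mathbf 1_{B_i}Qz\|\leqslant\frac1l\|z\|. \tag{3.3}$$

Given $z,z'\in E$, put $e=z-z'$, $y=W_iz-W_iz'$ and $v=P_iz-P_iz'$. By (3.3), $\|y\|\leqslant\|\mathbf 1_{B_i^c}e\|$. Both $y$ and $v=\mathbf 1_{B_i}e+y$ vanish outside $B_i$, so
$$\|(1-s)v+se\|=\|v-sy\|+s\|\mathbf 1_{B_i^c}e\|\geqslant\|v\|.$$
Thus $P_i\in\mathcal S_1$. Since $V_iQ=Q$, we have
$$S(Qx)=\frac1l\,Qx+\Big(1-\frac1l\Big)QT(Qx).$$
For $x\in M$ we also have $\|Sx-S(Qx)\|\leqslant\varepsilon$ and $\|QT(Qx)-Tx\|\leqslant2\varepsilon$. This proves (3.2).

**Step 3. Conclusion.** By (3.2), the left side of (3.1) holds for $\theta=1/l$. It then holds for $\theta\geqslant1/l$, because $T$ may be replaced by a convex combination of $I$ and $T$. Letting $l\to\infty$ gives $\overline{\mathcal S}=\mathcal N$.

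If $\theta<1/l$, take $T=-I$. Then $\theta I+(1-\theta)T=-\lambda I$ with $\lambda=1-2\theta>1-2/l\geqslant0$. By Lemma 2.7, this mapping is not in $\overline{\mathcal S_l}$, which proves (3.1).

Lemma 2.7 also shows that $-I\notin\overline{\mathcal S_l}$ for every $l\geqslant1$. Since $-I\in\overline{\mathcal S}$, the last assertion follows from Lemma 2.6(iii). □

The next theorem shows that two points cannot be replaced by three in Theorem 3.2(iii). Give $\mathbb R^2$ its Euclidean norm, and consider the closed subspace
$$G=\{z=(z_1,z_2)\in L^1(\mathbb T^2,\mathbb R^2):\ \partial_2z_1=\partial_1z_2\text{ as distributions}\}.$$
It contains the constant fields $e_1=(1,0)$ and $e_2=(0,1)$.

**Theorem 3.4.** *The space $E=G$ has the Daugavet property, but there is $\eta>0$ such that*
$$\max_{x\in\{0,e_1,e_2\}}\|Sx+x\|\geqslant\eta\qquad\text{for all }S\in\mathcal S.$$

We claim no novelty for Step 1 below, which is the usual slicing of a gradient along level sets. To our recollection, S. Hamad has proved the analogous statement for gradients on the plane. Step 2 uses the idea of Allard's strong constancy lemma [1], in the Fourier-analytic form employed by De Philippis and Rindler [7].

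*Proof.*

**Step 1. $G$ has the Daugavet property.** Let $e\in G$, let $\xi\in G^*$ have norm one, and let $0<\varepsilon<1$. Choose $\delta>0$ so that $\int_B|e|<\varepsilon$ whenever $B$ has measure less than $\delta$.

Taking Fejér means and then perturbing the constant term shows that the fields
$$z=\nabla\Phi,\qquad\Phi(t)=c\cdot t+q(t),$$
with $c\in\mathbb Q^2$ and $q$ a real trigonometric polynomial, are dense in $G$. Choose such a field with $\xi(z)>(1-\varepsilon)\|z\|$, and a positive integer $m$ with $mc\in\mathbb Z^2$. Then $\Theta=m\Phi\bmod1$ is a well-defined mapping from $\mathbb T^2$ to $\mathbb R/\mathbb Z$.

Since $\Phi$ is real-analytic and nonconstant, the level sets of $\Theta$ are null. So the circle can be divided into finitely many arcs $I_j$ such that each $B_j=\Theta^{-1}(I_j)$ has measure less than $\delta$.

Let $H_j:\mathbb R\to\mathbb R$ be a primitive of the periodic indicator function of $I_j$. On $\mathbb R^2$, the field $z^j=\mathbf 1_{B_j}z$ is the gradient of the Lipschitz function $m^{-1}H_j(m\Phi)$. Hence $z^j\in G$. As $z=\sum_jz^j$ and $\|z\|=\sum_j\|z^j\|$, some $u=z^j/\|z^j\|$ satisfies $\xi(u)>1-\varepsilon$. This field vanishes outside $B_j$, so
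$$\|u+\xi(u)e\|\geqslant\|u+e\|-\varepsilon\|e\|\geqslant1+\|e\|-2\varepsilon-\varepsilon\|e\|.$$
Letting $\varepsilon\to0$ gives $\|I+\xi(\cdot)e\|=1+\|e\|$.

**Step 2. The obstruction at three points.** For $P\in\mathcal N$, put $y=P0-Pe_1$, $z=P0-Pe_2$, and
$$\Lambda(P)=\int y_1+\int z_2+\int(y-z)\cdot(e_1-e_2).$$
This is a continuous linear function of $(P0,Pe_1,Pe_2)$, and $\Lambda(-I)=4$. It therefore suffices to prove that $\sup_{\mathcal S_1}\Lambda<4$.

We have $\|y\|\leqslant1$, $\|z\|\leqslant1$ and $\|y-z\|\leqslant\sqrt2$. So the three terms of $\Lambda(P)$ are at most $1$, $1$ and $2$. Suppose that $\Lambda(P)\to4$ along a sequence in $\mathcal S_1$, whose index we suppress. Each term then tends to its upper bound.

For $v\in G$ and an orthonormal basis $\nu,\tau$ of $\mathbb R^2$, we have $|v\cdot\tau|^2\leqslant2|v|(|v|-v\cdot\nu)$ pointwise. By the Cauchy–Schwarz inequality,
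$$\|v\cdot\tau\|_1^2\leqslant2\|v\|\Big(\|v\|-\int v\cdot\nu\Big).$$
Apply this to $y$, $z$ and $y-z$, with $\nu=e_1$, $e_2$ and $(e_1-e_2)/\sqrt2$, respectively. We find that $y_2$, $z_1$ and $y_1+y_2-z_1-z_2$ tend to $0$ in $L^1$. Hence so do
$$g=y_1-z_2\qquad\text{and}\qquad h=y_2+z_1.$$

Since $\partial_2y_1=\partial_1y_2$ and $\partial_1z_2=\partial_2z_1$, we have
$$\Delta y_1=\partial_1^2g+\partial_1\partial_2h.$$
Thus $\sigma y_1-\int y_1=R_{11}\sigma g+R_{12}\sigma h$ for every Fejér mean $\sigma$. Applying Lemma 2.5 and letting the order of $\sigma$ tend to infinity, we obtain
$$\int\Big|y_1-\int y_1\Big|^{1/2}\leqslant C\big(\|g\|_1^{1/2}+\|h\|_1^{1/2}\big).$$
It follows that $\int|1-y_1|^{1/2}\to0$.

Every real $t$ satisfies $(1-t)^+\leqslant|1-t|^{1/2}+|t|-t$. Since $\int(|y_1|-y_1)\leqslant1-\int y_1\to0$, we get $\int(1-y_1)^+\to0$. Together with $\int(1-y_1)\to0$, this gives $y_1\to1$ in $L^1$. So $y\to e_1$ in $G$.

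But (2.1), at the points $e_1$ and $0$ with $s=1/2$, gives $\|y\|\leqslant\frac12\|e_1-y\|$. This is a contradiction. □

We now turn to the spaces considered in [14].

**Theorem 3.5.** *Let $E=\ell^p$, where $1<p<\infty$ and $p\neq2$. Then $\overline{\mathcal S_l}\neq\overline{\mathcal S_{l+1}}$ for every $l\geqslant1$.*

*Proof.* By Lemma 2.6(iii), it suffices to find a member of $\mathcal S$ outside $\overline{\mathcal S_l}$. Put $n=3l+2$. Identify $\mathbb R^n$ with the span of the first $n$ unit vectors, let $\pi$ be the coordinate projection onto it, and let $e=(1,\dots,1)\in\mathbb R^n$. Define
$$q(t)=|t|^p-|t|^{p-1}\operatorname{sgn}t,\qquad D=\Big\{v\in\mathbb R^n:\sum_{k=1}^nq(v_k)\leqslant0\Big\}.$$
The set $D$ is compact. So is the set $D_l$ of convex combinations of at most $l$ points of $D$.

**Step 1. It suffices to prove that $D_l\neq\operatorname{conv}D$.** The only norming functional of $v\in\ell^p\setminus\{0\}$ is $\psi=\|v\|^{1-p}(|v_k|^{p-1}\operatorname{sgn}v_k)_k$. The condition $\|v\|\leqslant\psi(e)$ therefore reads
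$$\sum_{k\leqslant n}q(v_k)+\sum_{k>n}|v_k|^p\leqslant0.$$
By (2.2), $\pi(Pe-P0)\in D$ for $P\in\mathcal S_1$. Hence $\pi(Te-T0)\in D_l$ for $T\in\overline{\mathcal S_l}$.

Conversely, each $v\in D\setminus\{0\}$ equals $Pe-P0$ for $P=\psi(\cdot)v/\psi(e)$, and $v=0$ arises from $P=0$. These mappings lie in $\mathcal S_1$ by Lemma 2.6(i). So every point of $\operatorname{conv}D$ equals $Se-S0$ for some $S\in\mathcal S$.

**Step 2. The set $\operatorname{conv}D$ has a face of dimension $n-1$.** Let $Z$ be the set of maximizers of $\xi(v)=-\sum_kv_k$ on $D$. Choose $a$ strictly between $2$ and $2^{1/(p-1)}$. The numbers $a-2$ and $a^{p-1}-2$ have opposite signs. So one of the vectors $u=\pm(a,-1,-1,0,\dots,0)$ satisfies
$$\xi(u)>0,\qquad\sum_k|u_k|^{p-1}\operatorname{sgn}u_k>0.$$
Small positive multiples of $u$ lie in $D$, and hence $\max_D\xi>0$.

A constant vector $te$ lies in $D$ only if $0\leqslant t\leqslant1$, and then $\xi(te)\leqslant0$. So the points of $Z$ are nonconstant. As $Z$ is invariant under permutations of coordinates, the differences of its points span $\ker\xi$. Thus $\operatorname{conv}Z$ has dimension $n-1=3l+1$.

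**Step 3. This face is not contained in $D_l$.** Let $v\in Z$, and suppose that $q'(v_j)\neq q'(v_k)$ for two nonzero coordinates. Replace them by $v_j+\delta$ and $v_k-\delta$, with $\delta$ small and of suitable sign. This leaves $\xi$ unchanged and makes the inequality defining $D$ strict. We obtain a maximizer of $\xi$ in the interior of $D$, which is impossible.

Hence $q'$ has the same value at all nonzero coordinates of $v$. For $t\neq0$,
$$q''(t)=(p-1)|t|^{p-2}\Big(p-\frac{p-2}t\Big),$$
which vanishes at just one point. By Rolle's theorem on the two open half-lines, $q'$ takes each value at most three times on $\mathbb R\setminus\{0\}$. So the coordinates of $v$ take at most three nonzero values. Consequently $Z$ lies in a finite union of subspaces of dimension at most $3$.

A point of $D_l\cap\operatorname{conv}Z$ maximizes $\xi$, so it is a convex combination of at most $l$ points of $Z$. All such points lie in a finite union of subspaces of dimension at most $3l$. This union cannot cover a convex set of dimension $3l+1$. □

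**Corollary 3.6.** *Let $E$ be strictly convex and reflexive, with a single-valued, weakly sequentially continuous duality mapping $J_\varphi$ for some gauge $\varphi$. If $T\in\overline{\mathcal S}$ and $\|Tx-Ty\|=\|x-y\|$, then $Tx-Ty=x-y$. In particular, the only isometries in $\overline{\mathcal S}$ are the translations.*

*Proof.* Assume that $x\neq y$, and let $e$ and $v$ be the unit vectors in the directions of $x-y$ and $Tx-Ty$. Put $\xi=J_\varphi(v)/\varphi(1)$, the norming functional of $v$. Theorem 3.1 gives $w(e,\xi)=1$. After changing signs if necessary, we obtain $(u_n,\psi_n)\in\Gamma$ with $\xi(u_n)\to1$ and $\psi_n(e)\to1$.

By reflexivity and strict convexity, $u_n\rightharpoonup v$. Hence $\psi_n=J_\varphi(u_n)/\varphi(1)\rightharpoonup\xi$. So $\xi(e)=1$, and strict convexity gives $e=v$. □

**Corollary 3.7.** *Let $E=C(\Omega)$ with $\Omega$ compact Hausdorff, or $E=L^1(\mu)$ with $\mu$ $\sigma$-finite. Then $\overline{\mathcal S}=\mathcal N$ if and only if $\Omega$ has no isolated points or, respectively, $\mu$ has no atoms.*

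*Proof.* Sufficiency is Theorem 3.3. Multiplication by the indicator function of an isolated point, or of an atom, is a rank-one projection $L$ with $\|I-L\|\leqslant1$. In that case the Daugavet property fails, and Theorem 3.2 applies. □

**Corollary 3.8.** *Let $E$ be as in Theorem 3.3, and let $T\in\mathcal N$ have a fixed point $p$. Let $\{z_n\}$ be given by (1.2), with a contraction $f:E\to E$ and $\alpha_n\in[0,1]$. For every $N\geqslant1$ and $\varepsilon>0$, there are finitely many m-accretive operators with common zero $p$, and weights $a_i$, such that (1.1) with $r_n\equiv1$ and $x_0=z_0$ satisfies*
$$\|x_n-z_n\|\leqslant\varepsilon,\qquad0\leqslant n\leqslant N.$$
*The same holds in every space with the Daugavet property if the range of $T$ lies in a line.*

*Proof.* In both cases $T\in\overline{\mathcal S}$. By Lemma 2.6(ii), we can choose an average $S$, whose operators have $p$ as a common zero, such that $\|Sz_n-Tz_n\|\leqslant\varepsilon/N$ for $n<N$. Then $\|x_{n+1}-z_{n+1}\|\leqslant\|x_n-z_n\|+\varepsilon/N$ for these $n$. □

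*Remark 3.9.* In Hilbert space, $w(e,\xi)=\frac12(\|e\|\|\xi\|+\xi(e))$. The set in Theorem 3.1 is then the ball with diameter $[0,x-y]$, so we recover the firm nonexpansiveness of averages used in [3]. It gives
$$\|S^{n+1}x-S^nx\|\leqslant(n+1)^{-1/2}\qquad\text{for }S\in\mathcal S,\ S0=0,\ \|x\|=1,$$
whatever the number of operators. In a space with the Daugavet property, the supremum of the left side over such $S$ equals $2$ for every $n$ and every unit vector $x$. To see this, apply Corollary 3.8 with $\alpha_n=0$, $z_0=x$ and $T=-\psi(\cdot)x$, where $(x,\psi)\in\Gamma$.

Thus, in the spaces of [14], the passage from (1.1) to (1.2) introduces mappings that cannot even be approximated by averages of resolvents. In $C[0,1]$ and $L^1[0,1]$ it introduces none. We have not characterized all Banach spaces in which $\overline{\mathcal S}=\mathcal N$: by Theorems 3.2 and 3.4, the Daugavet property is necessary for this but not sufficient.
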